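# Elliptic functions of a sum as quotients of tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact representations of a function $H(x_1+\dots+x_d)$ as a quotient of two functional tensor trains. For the Jacobi elliptic sine with modulus in $(0,1)$, on a product of real intervals, we give explicit cores and find all possible ranks. Rank $r$ suffices if and only if $d\le\varphi(1)+\dots+\varphi(r)$, where $\varphi$ is Euler's function. No function meromorphic in the plane does better, unless it is a quotient of exponential polynomials. We also show that a nonconstant elliptic function, sampled on a pole-free uniform grid with $2^d$ points, is a quotient of two quantics tensor trains of rank $\mathcal O(\sqrt d)$. This order is optimal if no nonzero multiple of the step is a period.

## 1. Introduction

This paper asks what can be represented exactly by tensor trains if one division is allowed. A *functional tensor train* (FTT) [1] is a product

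$$f(x_1,\dots,x_d)=G_1(x_1)G_2(x_2)\cdots G_d(x_d), \tag{1}$$

where the *core* $G_k$ is an $r_{k-1}\times r_k$ matrix function and $r_0=r_d=1$. The numbers $r_k$ are its *ranks*. For discrete variables, (1) is the TT-decomposition of a tensor [2].

Oseledets [1] found explicit cores for *Hankel functions* $H(x_1+\dots+x_d)$ when $H$ is a polynomial, the sine, or any function for which $H(x+y)$ has finite separation rank. They yield explicit *quantics* (QTT) decompositions [3], in which the variables are the binary digits of a grid index. Such constructions have since been extended to trees [4], and approximate ones are available for general smooth functions [5]. The exact Hankel construction cannot go further, however. By Levi-Civita's theorem [6], a smooth $H$ with finite separation rank is an *exponential polynomial*, a finite linear combination of functions $z^ne^{\lambda z}$.

After polynomials and trigonometric functions, the next classical functions with an addition law are the elliptic ones. For the elliptic sine with modulus $\kappa$ the law is [7]

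$$\operatorname{sn}(x+y)=\frac{\operatorname{sn}x\operatorname{cn}y\operatorname{dn}y+\operatorname{cn}x\operatorname{dn}x\operatorname{sn}y}{1-\kappa^2\operatorname{sn}^2x\operatorname{sn}^2y}.$$

Numerator and denominator both have rank 2. The ordinary sine keeps rank 2 for any number of summands. What happens for $\operatorname{sn}(x_1+\dots+x_d)$?

The answer is arithmetic. For $0<\kappa<1$ and variables in real intervals, ranks $r_1,\dots,r_{d-1}$ are possible exactly when there are fractions

$$0<\nu_1<\dots<\nu_{d-1}<1$$

such that the denominator of $\nu_k$ is at most $r_k$. The optimal ranks are therefore given by Farey sequences, and the largest of them is asymptotic to $\pi\sqrt{d/3}$. The same condition is necessary for every $H$ meromorphic in $\mathbb C$ that is not a quotient of exponential polynomials. So among these functions the elliptic sine is the cheapest.

We know of no earlier determination of these ranks. The closest results are the following. In two variables, products $f(x+y)g(x-y)$ of rank two were studied by Bonk [8]. In $d$ variables, the Frobenius–Stickelberger determinant [9] is a multiple of $\sigma(x_1+\dots+x_d)$, with exponentially large ranks $\binom dk$. Forbes, Shpilka, Tzameret and Wigderson [10] proved lower bounds for all nonzero multiples of certain polynomials in the model (1), which they call a read-once oblivious algebraic branching program.

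Two ideas in our proofs are borrowed. The construction splits a lattice into orthogonal summands, the standard source of theta identities of Schröter type [11]. The choice of lattice was suggested by the theta-function description of maps between vector bundles on an elliptic curve [12]. The lower bounds adapt the slope stability of Harder and Narasimhan [13, 14].

## 2. Quotients of functional tensor trains and their ranks

### 2.1. Quotient FTT-representation

Throughout, $d\ge2$, $s=x_1+\dots+x_d$, and $H$ is meromorphic in $\mathbb C$. A *quotient representation* of $H$ on a set $I_1\times\dots\times I_d\subset\mathbb C^d$ is an identity

$$H(x_1+\dots+x_d)=\frac{P(x_1,\dots,x_d)}{Q(x_1,\dots,x_d)},\qquad x_k\in I_k, \tag{2}$$

where $P$ and $Q$ have the form (1) and $Q$ has no zeros on this set. The cores may be arbitrary complex-valued functions. The representation has ranks $r_k$ if both trains have cores of these sizes; padding with zeros is allowed. It has *shared cores* if $P$ and $Q$ differ only in the last core. Intervals are always assumed to have positive length.

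Call $r_1,\dots,r_{d-1}$ *$m$-admissible* if there are fractions

$$0<\nu_1<\dots<\nu_{d-1}<\frac1m \tag{3}$$

with denominators $p_k\le r_k$. Put $\Phi(r)=\varphi(1)+\dots+\varphi(r)$. The interval $(0,1)$ contains $\Phi(r)-1$ fractions with denominator at most $r$, placed symmetrically about $1/2$. Hence the constant sequence $r,\dots,r$ is 1-admissible exactly when $\Phi(r)\ge d$, and 2-admissible exactly when $\Phi(r)\ge2d$.

Coprime pairs have density $6/\pi^2$, so $(0,1/m)$ contains asymptotically $3r^2/(\pi^2m)$ such fractions. For fixed $m$, the least $m$-admissible constant rank is thus asymptotic to $\pi\sqrt{md/3}$.

### 2.2. FTT for multiples of theta functions of a sum

Elliptic functions are quotients of theta functions. We therefore look for one factor that turns several theta functions of $s$ into tensor trains, and then cancels in the quotient.

Fix an integer $m\ge1$ and $\gamma$ with $\operatorname{Re}\gamma>0$, and let

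$$T_j^\pm(z)=\sum_{l\in\mathbb Z}(\pm1)^l\exp\left(-\gamma m\left(z+l+\frac jm\right)^2\right),\qquad j=0,\dots,m-1.$$

Take fractions (3), and put $\nu_0=0$, $\nu_d=1/m$, $p_0=1$, $p_d=m$ and $w_k=\nu_k-\nu_{k-1}$. Define $p_{k-1}\times p_k$ matrices, with indices starting from zero, by

$$G_k^\pm(x)_{ij}=\sum_{n\in\mathbb Z}(\pm1)^n\exp\left(-\frac{\gamma}{w_k}\left(x+n+\frac j{p_k}-\frac i{p_{k-1}}\right)^2\right). \tag{4}$$

The series converge absolutely because $w_k>0$.

Entry $j$ of the row $G_1^\pm(x_1)\cdots G_d^\pm(x_d)$ is a sum over integers $n_1,\dots,n_d$ and matrix indices $j_1,\dots,j_{d-1}$. Set $j_d=j$, $t_0=0$ and

$$t_k=n_1+\dots+n_k+\frac{j_k}{p_k}.$$

For $0<k<d$ the $t_k$ run independently over $p_k^{-1}\mathbb Z$, while $t_d=l+j/m$ with $l\in\mathbb Z$. The general term is

$$(\pm1)^l\exp\left(-\gamma\sum_{k=1}^d\frac{(x_k+t_k-t_{k-1})^2}{w_k}\right).$$

Since $mt_d$ is an integer and $\nu_k\in p_k^{-1}\mathbb Z$, the variables $u_k=t_k-mt_d\nu_k$, $0<k<d$, again run over $p_k^{-1}\mathbb Z$, whatever the value of $t_d$. Also $u_0=u_d=0$. The numbers

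$$y_k=x_k-mw_ks+u_k-u_{k-1}$$

have zero sum, and $x_k+t_k-t_{k-1}=y_k+mw_k(s+t_d)$. Consequently

$$\sum_k\frac{(x_k+t_k-t_{k-1})^2}{w_k}=m(s+t_d)^2+\sum_k\frac{y_k^2}{w_k}.$$

The sum over $l$ now separates and gives $T_j^\pm(s)$. The remaining factor is

$$\Theta(x)=\sum_{u_1,\dots,u_{d-1}}\exp\left(-\gamma\sum_{k=1}^d\frac{(x_k-mw_ks+u_k-u_{k-1})^2}{w_k}\right).$$

On the real hyperplane $s=0$ this is a periodized Gaussian. Its integral over a fundamental domain is a nonzero Gaussian integral, so $\Theta\not\equiv0$. We have proved the following identity.

**Theorem 1.** *The cores (4) satisfy*

$$G_1^\pm(x_1)\cdots G_d^\pm(x_d)=\Theta(x)\begin{pmatrix}T_0^\pm(s)&\cdots&T_{m-1}^\pm(s)\end{pmatrix}.$$

*The entire function $\Theta\not\equiv0$ is the same for both signs and is unchanged by the shifts $x_k\mapsto x_k+\alpha w_k$, $\alpha\in\mathbb C$. If $\gamma>0$, it is positive on $\mathbb R^d$.*

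For $m=1$, $d=2$ and $\nu_1=1/2$, this is the classical two-term formula for $T_0^\pm(x_1+x_2)T_0^+(x_1-x_2)$.

### 2.3. Quotient FTT for elliptic functions of a sum

Let $0<\kappa<1$, and let $K,K'$ be the corresponding complete elliptic integrals. Take $m=1$ and $\gamma=\pi K/K'$. The expression of $\operatorname{sn}$ through theta functions, followed by Jacobi's imaginary transformation [7], gives

$$\operatorname{sn}x=\frac1{\sqrt\kappa}\,\frac{T_0^-(z)}{T_0^+(z)},\qquad z=\frac{x}{2K}-\frac12 .$$

Theorem 1 applies to numerator and denominator, and $\Theta$ cancels.

Now let $H$ be any nonconstant elliptic function, of order $m$. Rescale so that its period lattice is $\mathbb Z+\tau\mathbb Z$ with $\operatorname{Im}\tau>0$, and take $\gamma=\pi i/\tau$. Then

$$T_j^+(z+1)=T_j^+(z),\qquad T_j^+(z+\tau)=e^{-2\pi imz-\pi im\tau}\,T_j^+(z),$$

and the $T_j^+$ form a basis of the theta functions of order $m$ with these multipliers. After a shift of the argument, $H$ is a quotient of two such functions without common zeros [15]. Multiplying $G_d^+$ by the two columns of coefficients gives $P$ and $Q$ with shared cores.

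It remains to avoid the zeros of $\Theta$. We may replace $x_k$ by $x_k+c_k$ with $\sum c_k=0$. By the invariance in Theorem 1, $\Theta(x+c)$ is not identically zero in $c$ for any fixed $x$. A generic $c$ therefore makes it nonzero at any finite set of points. Theorem 2 collects these constructions.

**Theorem 2.**

1. *Let $0<\kappa<1$. For any 1-admissible ranks, $\operatorname{sn}$ has a quotient representation on all of $\mathbb R^d$:*

$$\operatorname{sn}(x_1+\dots+x_d)=\frac1{\sqrt\kappa}\,\frac{G_1^-(z_1)\cdots G_d^-(z_d)}{G_1^+(z_1)\cdots G_d^+(z_d)},\qquad z_k=\frac{x_k}{2K}-\frac{w_k}2, \tag{5}$$

   *where the cores are (4) with $m=1$ and $\gamma=\pi K/K'$.*

2. *Let $H$ be a nonconstant elliptic function of order $m$. For any $m$-admissible ranks, $H$ has a quotient representation with shared cores on any finite tensor grid that avoids the poles of $H(s)$. It also has one in a neighbourhood of any point where $H(s)$ is finite.*

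All entries of the cores in the denominator of (5) are positive, so its evaluation involves no cancellation.

### 2.4. Lower bound for a general Hankel function

We now recover the fractions from an arbitrary representation (2) on a product of intervals. Here $r_k$ denotes the ranks of $Q$. Those of $P$ need only be finite.

**Step 1. The cores can be made entire.** Write $H=H_1/H_0$ with entire $H_0,H_1$, so that

$$H_0(s)P-H_1(s)Q=0. \tag{6}$$

We replace the cores one at a time. Suppose that the first $k-1$ are entire and that (6) holds on $\mathbb C^{k-1}\times I_k\times\dots\times I_d$. Collect the entries of the $k$-th cores of $P$ and $Q$ in a column $\Gamma(x)$ of length $n$, listing a shared core only once. Each choice of the other variables turns (6) into an equation

$$\big(H_0(x+c)\,\alpha-H_1(x+c)\,\beta\big)\Gamma(x)=0,\qquad x\in I_k,$$

with a constant $c$ and constant rows $\alpha,\beta$.

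Take a minor $\Delta(x)\not\equiv0$ of this system of the largest possible size, and a point $x_k^*\in I_k$ with $\Delta(x_k^*)\ne0$. Give the free unknowns their values at $x_k^*$, and find the others by Cramer's rule. The result is a meromorphic solution of the whole system that equals $\Gamma(x_k^*)$ at $x_k^*$. Multiplication by $\Delta(x)/\Delta(x_k^*)$ makes it entire.

After $d$ replacements, (6) holds on $\mathbb C^d$. The sizes of the cores and their sharing are preserved, and $Q(x_1^*,\dots,x_d^*)\ne0$.

For later use, consider an elliptic $H$ of order $m$. Choose $H_0,H_1$ to be theta functions of order $m$ with the same multipliers. Then $\Delta$ is a theta function of order at most $mn$, so it is enough that $I_k$ contain more than $mn$ points distinct modulo periods. Moreover, before the multiplication by $\Delta$, the new core is elliptic, since its entries are formed from ratios of minors in the same rows.

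**Step 2. A fraction for each rank.** Let $\mathbb F$ be the field of meromorphic functions on $\mathbb C$, with shifts $(S_ag)(z)=g(z+a)$. For $1\le k\le d$, let $V_k$ be the complex span of the *sections* $Q(\,\cdot\,,x_{k+1},\dots,x_d)$, regarded as functions of $x_1,\dots,x_k$. In the case of shared cores, include the sections of $P$ as well. In both cases $\dim V_k\le r_k$ for $k<d$.

Let $g\in\mathbb F$ act on functions of $k$ variables by multiplication by $g(x_1+\dots+x_k)$. Put $M_k=\mathbb FV_k$, and define

$$\nu_k=\max_L\frac{\dim_{\mathbb F}L(M_k)}{\dim_{\mathbb C}L(V_k)}, \tag{7}$$

where $L$ runs over the nonzero $\mathbb F$-linear maps defined on $M_k$. For $k<d$ this is a positive fraction with denominator at most $r_k$. The space $M_d=\mathbb FQ$ is one-dimensional. Thus $\nu_d=1$, or $\nu_d=1/2$ in the case of shared cores and nonconstant $H$.

**Step 3. The fractions do not decrease.** Fix $k<d$ and write $\nu=\nu_k$. Choose a surjection $L:M_k\to\mathbb F^q$ attaining (7), with $q$ as small as possible. Put $Y=L(V_k)$, so that $q=\nu\dim Y$. Every complex subspace $0\ne Z\subsetneq Y$ satisfies

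$$\dim_{\mathbb F}\mathbb FZ>\nu\dim Z. \tag{8}$$

This is clear if $\mathbb FZ=\mathbb F^q$. Otherwise, compose $L$ with the quotient map by $\mathbb FZ$. Minimality of $q$ gives $q-\dim_{\mathbb F}\mathbb FZ<\nu(\dim Y-\dim Z)$, which is (8).

Let $R_a:M_{k+1}\to M_k$ be the substitution $x_{k+1}=a$. It satisfies $R_a(gf)=(S_ag)R_af$. Hence

$$L_a=S_{-a}LR_a:M_{k+1}\to\mathbb F^q$$

is $\mathbb F$-linear.

The spaces $Z_a=LR_a(V_{k+1})$ together span $Y$. For $f\in V_{k+1}$, the map $a\mapsto LR_af$ is entire with values in the finite-dimensional space $Y$. Therefore $Z_a\ne0$ for $a$ in a nonempty open set $U$. For these $a$ the ratio in (7) for $L_a$ is $\dim_{\mathbb F}\mathbb FZ_a/\dim Z_a$. By (8), $\nu_{k+1}\ge\nu_k$, and equality forces $Z_a=Y$ for all $a\in U$.

**Step 4. Equality produces exponential polynomials.** Suppose $\nu_{k+1}=\nu_k=\nu$. We claim that there is a nonzero $\mathbb F$-linear map $\lambda:M_k\to\mathbb F$ such that $\lambda(V_k)$ consists of exponential polynomials.

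Write $M=M_{k+1}$ and $V=V_{k+1}$. By (7), every $\mathbb F$-subspace $N\subset M$ satisfies

$$\delta(N):=\nu\dim_{\mathbb C}\big(V/(V\cap N)\big)-\dim_{\mathbb F}(M/N)\ge0.$$

Call $N$ *tight* if $\delta(N)=0$. Counting dimensions gives

$$\delta(N)+\delta(N')-\delta(N\cap N')-\delta(N+N')=\nu\dim\frac{V\cap(N+N')}{V\cap N+V\cap N'}.$$

Thus, if $N$ and $N'$ are tight, so are their sum and intersection, and

$$V\cap(N+N')=V\cap N+V\cap N'. \tag{9}$$

For $a\in U$ the kernel $N_a=\ker L_a$ is tight. No tight $N$ lies strictly between $N_a$ and $M$. Otherwise $L$, followed by the quotient map by $LR_a(N)$, would attain (7) with a smaller $q$.

Write $N_*=\bigcap_{a\in U}N_a$ as an intersection of as few of the $N_a$ as possible. Let $N_b$ be one of them, and let $N'$ be the intersection of the others, with $N'=M$ if there are none. Then $N'\cap N_b=N_*$ and $N'\not\subset N_b$, so $N'+N_b=M$. By (9),

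$$LR_b(V\cap N')=Y. \tag{10}$$

We now differentiate in $a$. For $f\in V$ we have $(L_af)(z)=y_a(z-a)$, where $y_a=LR_af\in Y$ is entire in $a$. Since $V$ spans $M$, the derivative $\dot L=\partial_aL_a|_{a=b}$, taken pointwise away from poles, is an $\mathbb F$-linear map $M\to\mathbb F^q$. It vanishes on $N_*$, which is the kernel of $L_b$ on $N'$. Hence $\dot L=(S_{-b}C)L_b$ on $N'$ for some $q\times q$ matrix $C$ over $\mathbb F$. For $f\in V\cap N'$ this says

$$y_b'+Cy_b=\partial_ay_a|_{a=b}\in Y.$$

By (10), the operator $y\mapsto y'+Cy$ maps $Y$ into itself.

Let the columns of $\Psi(z)$ be a basis of $Y$. Then $\Psi'+C\Psi=\Psi A$ for a constant matrix $A$. The matrix $X=\Psi e^{-zA}$ has rank $q$ over $\mathbb F$ and satisfies $X'=-CX$. If $B$ consists of $q$ independent columns of $X$, then $(B^{-1}X)'=0$. So $B^{-1}\Psi$ is a constant matrix times $e^{zA}$, and the first coordinate of $B^{-1}L$ is the required $\lambda$.

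**Step 5. In that case $H$ is a quotient of exponential polynomials.** The sections of $Q$ span $M_k$ over $\mathbb F$, so $\lambda$ is nonzero on one of them. Keep its values of $x_{k+2},\dots,x_d$, vary $x_{k+1}$, and use $t=x_{k+1}+\dots+x_d$ as the parameter. The sections $Q_t$ and $P_t=(S_tH)Q_t$ are entire in $t$, with values in finite-dimensional complex subspaces of $M_k$.

The shifts of an exponential polynomial span a finite-dimensional space. We can therefore write

$$\lambda(Q_t)(z)=\sum_jb_j(t)E_j(z+t),\qquad \lambda(P_t)(z)=\sum_ic_i(t)u_i(z).$$

Both sums are finite, the first is nonempty, and $b_j,c_i$ are entire. The $b_j$ can be taken linearly independent, and the $E_j$ are nonzero exponential polynomials. With $g_j=HE_j$ we obtain

$$\sum_jb_j(t)g_j(z+t)=\sum_ic_i(t)u_i(z). \tag{11}$$

Let $\mathcal E$ be the space of all exponential polynomials. Regard $\mathbb F/\mathcal E$ as a $\mathbb C[\xi]$-module, with $\xi$ acting as $d/dz$. It has no torsion, because every solution of a nontrivial constant-coefficient linear differential equation with right-hand side in $\mathcal E$ lies in $\mathcal E$. The submodule generated by the $g_j$ and $u_i$ is therefore free.

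Expand (11) in powers of $t$ and apply any coordinate of this free module. This gives polynomials $\hat g_j,\hat u_i$ with

$$e^{t\xi}\sum_jb_j(t)\hat g_j(\xi)=\sum_ic_i(t)\hat u_i(\xi).$$

For $t\ne0$ the function $e^{t\xi}$ is not rational in $\xi$, so $\sum_jb_j(t)\hat g_j=0$. Independence of the $b_j$ gives $\hat g_j=0$. This holds for every coordinate, so $g_1\in\mathcal E$ and $H=g_1/E_1$.

For all other $H$ the fractions (7) must increase strictly. This proves the lower bound.

**Theorem 3.** *Let $H$ be meromorphic in $\mathbb C$ and not a quotient of two exponential polynomials. In every representation (2) on a product of intervals, the ranks of $Q$ are 1-admissible. If the cores are shared, the ranks are 2-admissible.*

*For a nonconstant elliptic $H$ of order $m$ and representations with ranks at most $r$, the same holds on any tensor grid in which each $I_k$ has more than $2mr^2$ points distinct modulo periods.*

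A nonconstant elliptic function does satisfy the hypothesis. Its number of poles in a disc of radius $R$ grows like $R^2$, whereas a nonzero exponential polynomial has $\mathcal O(R)$ zeros there by Jensen's formula. On the other hand, exponential polynomials of a sum have ranks independent of $d$ by [1, Theorem 5]. Together with Theorems 2 and 3, these facts answer our question.

**Corollary 1.**

1. *For $0<\kappa<1$, the function $\operatorname{sn}$ has a quotient representation with ranks $r_1,\dots,r_{d-1}$ on a given product of real intervals if and only if these ranks are 1-admissible. The least possible maximal rank is*

$$\min\{r:\Phi(r)\ge d\}\sim\pi\sqrt{d/3}. \tag{12}$$

2. *An elliptic function of order 2, such as $\wp$, has a representation with shared cores and ranks at most $r$ on some product of intervals if and only if $\Phi(r)\ge2d$.*

3. *Let $H$ be meromorphic in $\mathbb C$. If it is a quotient of exponential polynomials, it has representations on suitable products of intervals with ranks bounded in $d$. Otherwise every representation on a product of intervals has maximal rank at least (12).*

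Some values for the elliptic sine are as follows.

| rank $r$ | 2 | 3 | 4 | 5 | 6 | 10 | 14 | 20 |
|---|---|---|---|---|---|---|---|---|
| largest $d$ | 2 | 4 | 6 | 10 | 12 | 32 | 64 | 128 |

For $d=10$ and $r=5$ the fractions must be $\frac15,\frac14,\frac13,\frac25,\frac12,\frac35,\frac23,\frac34,\frac45$, and the smallest ranks are $5,4,3,5,2,5,3,4,5$.

## 3. Quantics TT-representation of elliptic functions

Let $H$ be a nonconstant elliptic function of order $m$. Take a grid $a+ih$, $0\le i<2^d$, that contains no poles, and form the tensor

$$V(i_1,\dots,i_d)=H\Big(a+h\sum_{k=1}^d2^{k-1}i_k\Big),\qquad i_k\in\{0,1\}.$$

We seek an elementwise identity $\mathbf V=\mathbf P/\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ are tensor trains and $\mathbf Q$ has no zero entries.

**Theorem 4.** *Such a representation exists with any $m$-admissible ranks. For $H=\operatorname{sn}$ with $0<\kappa<1$ and real $a,h$, it exists with any 1-admissible ranks, and the cores are given by (5).*

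*Proof.* As in [1], put $x_k=a/d+2^{k-1}i_kh$. Theorem 2 applies to the resulting two-point grids. ∎

For example, $2^{32}$ equally spaced real samples of the elliptic sine are exactly a quotient of two QTT vectors of rank 10, however many oscillations the grid covers.

Theorem 3 does not apply to variables with only two values, and consecutive fractions may then coincide. We show that each fraction can repeat only a few times on average.

**Theorem 5.** *Suppose that no nonzero integer multiple of $h$ is a period of $H$. If $\mathbf V=\mathbf P/\mathbf Q$ and both trains have ranks at most $r$, then*

$$d\le7r^2+\log_2(2mr).$$

*Hence, for fixed $H$ and such steps, the least possible rank is of order $\sqrt d$.*

*Proof.* Let $l$ be the least integer with $2^l>2mr$. We may assume $d>l$. Merge the first $l$ digits into one variable $z\in\{a+ih:0\le i<2^l\}$. The two merged cores have at most $2r$ entries in total, so Step 1 of Section 2.4 replaces them by elliptic functions of $z$. For every choice of the remaining digits, $P=HQ$ then holds identically in $z$. Also $Q$ is not identically zero in $z$, since its value at one grid point is unchanged.

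From now on, $\mathbb F$ is the field of elliptic functions with the period lattice of $H$. For $l\le k\le d$, let $V_k$ be the span of the sections of both $P$ and $Q$ obtained by fixing $i_{k+1},\dots,i_d$. Then $\dim V_k\le2r$. Put $M_k=\mathbb FV_k$, where $g$ acts by multiplication by $g(z+h\sum_{l<j\le k}2^{j-1}i_j)$.

*Filtrations.* Consider triples $(V,M,\iota)$, where $V$ and $M$ are finite-dimensional spaces over $\mathbb C$ and $\mathbb F$ respectively, and $\iota:V\to M$ is $\mathbb C$-linear. A morphism is a pair of linear maps commuting with $\iota$. This is an abelian category of finite length. The *ratio* of a nonzero triple is $\dim_{\mathbb F}M/\dim_{\mathbb C}V\in[0,\infty]$. A triple is *semistable* if no nonzero subtriple has a smaller ratio, and *stable* if every nonzero proper subtriple has a larger one.

We use the Harder–Narasimhan and Jordan–Hölder theorems in the form of [13, Theorems 1–3]; see also [14, Section 2].

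- Every triple has a unique filtration with semistable factors of strictly increasing ratios. There is no nonzero morphism from a semistable triple to a semistable triple of larger ratio. Hence morphisms preserve the term of the filtration formed by the factors of ratio at most $\nu$.
- The semistable triples of one ratio, together with zero, form an abelian category. Its simple objects are the stable triples, and each object has a unique multiset of stable composition factors.

The *level* of a nonzero vector of $V$ is the least $\nu$ for which it lies in the corresponding term of the filtration. For a triple $\mathcal B$, let $\mathcal B^c$ be the same triple with $g\in\mathbb F$ acting as $S_cg$. This operation preserves ratios and filtrations.

*Shifts of a stable triple.* Let $\mathcal B$ be stable with ratio in $(0,1)$, and suppose $\mathcal B^c\cong\mathcal B$. We claim that a nonzero integer multiple of $c$ is a period.

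Stability implies that $\iota$ is injective and that its image spans $M$. Thus $\iota$ is given by a $q\times p$ matrix $\Psi$ of elliptic functions, of rank $q<p$, whose columns are independent over $\mathbb C$. The isomorphism means that

$$\Psi(z+c)=B(z)\Psi(z)A,\qquad B\in GL_q(\mathbb F),\quad A\in GL_p(\mathbb C).$$

Let $D$ be the smallest divisor such that $D+\operatorname{div}\mu\ge0$ for all nonzero maximal minors $\mu$ of $\Psi$. These minors are not all proportional over $\mathbb C$: otherwise the row space would have a constant basis, and the columns would be dependent over $\mathbb C$. Hence $\deg D>0$. Multiplication by $A$ preserves $D$, and multiplication by $B$ changes it by a principal divisor. So $D$ is linearly equivalent to its shift by $c$. By Abel's theorem, $(\deg D)c$ is a period, as claimed.

*Counting.* Let $\mathcal A_k$ be the triple given by the inclusion $V_k\subset M_k$. Choose the digits $i_{l+1},\dots,i_d$ independently and uniformly at random. Let $\nu_k$ be the level in $\mathcal A_k$ of the nonzero section $Q(\,\cdot\,,i_{k+1},\dots,i_d)$.

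Fixing the $j$ digits $i_{k-j+1},\dots,i_k$ defines a morphism $\mathcal A_k\to\mathcal A_{k-j}^c$, where $c$ is their contribution to the argument of $H$. Morphisms do not increase levels, and $\mathcal A_d$ is stable of ratio $1/2$. Since the inclusions are injective, no level is zero. Therefore

$$0<\nu_l\le\nu_{l+1}\le\dots\le\nu_d=\tfrac12,$$

and all denominators are at most $2r$.

Fix a reduced fraction $\nu$ with denominator $p$, and let $X_\nu$ be the number of its occurrences in this sequence. Reveal the digits from $i_d$ downwards, and stop at the first $k$ with $\nu_k=\nu$, if there is one. The digits up to $i_k$ are still independent and uniform.

If $X_\nu>j$, then $\nu_{k-j}=\nu$. The morphism $\mathcal A_k\to\mathcal A_{k-j}^c$ is then nonzero on the factors of ratio $\nu$, so these factors have a stable composition factor in common. Each of $\mathcal A_k$ and $\mathcal A_{k-j}$ has at most $2r/p$ stable factors of ratio $\nu$. The $2^j$ possible values of $c$ differ by nonzero multiples of $h$. By the claim, each pair of stable factors matches for at most one of these values. Thus

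$$\Pr(X_\nu>j)\le\min\{1,\,(2r/p)^22^{-j}\}\le\frac{2r}p\,2^{-j/2}.$$

Summing over $j\ge0$ gives $\mathbb EX_\nu<7r/p$. At most $p/2$ fractions in $(0,1/2]$ have denominator $p$, so

$$d-l+1=\sum_\nu\mathbb EX_\nu\le\sum_{p=1}^{2r}\frac p2\cdot\frac{7r}p=7r^2.$$

Finally, $l-1\le\log_2(2mr)$. The matching upper bound on the order is Theorem 4. ∎

## 4. Conclusion

One division extends exact tensor-train formulae from exponential polynomials to elliptic functions. For the real elliptic sine of a sum, the cores are periodized Gaussians and the optimal ranks are denominators of Farey fractions. Among functions meromorphic in the plane, on products of intervals, no growth is possible between bounded ranks and $\pi\sqrt{d/3}$. In the QTT format the order $\sqrt d$ remains optimal for elliptic functions when the step is incommensurable with the periods.

All results concern exact representations. The best constant is left open for the QTT format, and for a general elliptic function when numerator and denominator have unrelated cores.
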